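\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\allowdisplaybreaks
\title{Scaling Laws for the Degrees-of-Freedom of Gaussian Interference Channels with Finitely Many Gain Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the degrees-of-freedom of a fully connected, real, scalar $K$-user Gaussian interference channel can grow with $K$ when the direct and cross gains come from two fixed finite sets. For positive gains, the maximum over all such channels follows one of four laws. It equals $K/2$ if some ratio of a direct gain to a cross gain is irrational. It is asymptotic to $2K\log q/\log K$ if all ratios are rational with largest denominator $q\ge2$. If all ratios are integers, it is $\sqrt K$ to within a factor $O(\sqrt{\log K})$ when there are at least two cross gain values, and it is bounded when there is only one. Negative gains give rise to a fifth, polylogarithmic law. Signed gains are classified up to logarithmic factors, except when the ratios are integers and the cross gains are $\{g,-g\}$. The converses hold for arbitrary codes at every signal-to-noise ratio, and rest on a new inequality for integer multiples of independent random vectors.
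\end{abstract}

\section{Introduction}

In the real, scalar $K$-user Gaussian interference channel (GIFC), receiver $j$ observes
\[
Y_j=\sum_{i=1}^K h_{ij}X_i+Z_j
\]
and must recover the message of transmitter $j$. The gains $H=(h_{ij})$ are constant and known to everyone, the noise is white Gaussian with unit variance, and each codeword has average power at most $P$. Let $C(H,P)$ be the sum capacity. The degrees-of-freedom of the channel is
\[
DoF(H)=\limsup_{P\to\infty}\frac{C(H,P)}{(1/2)\log P}.
\]
Logarithms are to the base two. Throughout, $K\ge2$ and the channel is \emph{fully connected}, meaning that no gain is zero.

A basic question is how much an interference network gains from having more users. H{\o}st-Madsen and Nosratinia~\cite{HN} proved that $DoF(H)\le K/2$ and conjectured that the true value is $1$. Interference alignment~\cite{CJ,CJS} overturned this expectation, and $K/2$ is now known to be attained for almost every $H$~\cite{Mot}. Etkin and Ordentlich~\cite{EO} discovered that the answer depends on arithmetic. They obtained $K/2$ for rational cross gains and irrational algebraic direct gains, and strictly less than $K/2$ when $K>2$ and all gains are rational. They also suggested that bounds of the second kind could matter in systems that operate with finite precision.

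Their converse is proved for three users and then averaged over triples. For a fixed set of gain values it therefore reads $DoF(H)\le(1/2-\epsilon)K$, and does not decide whether linear growth survives. Wu, Shamai and Verd\'u~\cite{WSV} and Stotz and B\"olcskei~\cite{SB} recast the problem in terms of information dimension and entropies of sums, and G\"ul et al.~\cite{Gul} gave conditions for attaining $K/2$. Coding schemes for integer gains appear in~\cite{CJS,JV,OE}. The sum capacity of the symmetric channel was approximated in~\cite{OEN} outside an exceptional set of gains. At finite power, the sum capacity of a rational GIFC can even be a noncomputable number~\cite{Wyd}, which is a further reason to look for growth laws.

In this paper we determine which growth laws occur. Let $\cD$ and $\cG$ be nonempty finite sets of nonzero real numbers. Consider all $K\times K$ matrices with diagonal entries in $\cD$ and off-diagonal entries in $\cG$, arranged in any pattern. Let $D_K$ and $C_K(P)$ be the largest values of $DoF(H)$ and $C(H,P)$ among them. Put
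\[
\cR=\{d/g:\ d\in\cD,\ g\in\cG\},\qquad A=\max_{\rho\in\cR}|\rho|.
\]
Let $\lambda=1$ if every element of $\cR$ is positive, and $\lambda=1+\lceil\log K\rceil$ otherwise. Asymptotic notation refers to $K\to\infty$ with $\cD$ and $\cG$ fixed.

\begin{theorem}\label{thm:dof}
\leavevmode
\begin{enumerate}
\item[(a)] If $\cR\not\subseteq\Q$, then $D_K=K/2$.
\item[(b)] If $\cR\subseteq\Q$ and the largest denominator in $\cR$, in lowest terms, is $q\ge2$, then
\[
D_K=(2+o(1))\,\frac{K\log q}{\log K}.
\]
\item[(c)] If $\cR\subseteq\Z$ and $\cG$ has two elements of different absolute value, then
\[
\frac1{20}\sqrt{\frac K{\log K}}\le D_K\le 2A\lambda\sqrt K.
\]
\item[(d)] If $\cR\subseteq\Z$, $|\cG|=1$, and some ratio is negative, then $\frac19\log K\le D_K\le A^2\lambda^2$.
\item[(e)] If $\cR\subseteq\Z$, $|\cG|=1$, and all ratios are positive, then $1\le D_K\le A^2$.
\end{enumerate}
\end{theorem}

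Part (a) is known~\cite{EO,WSV,SB} and is included for comparison. For positive gains, parts (a), (b), (c) and (e) cover every possibility. For signed gains, the only case not listed is $\cR\subseteq\Z$ with $\cG=\{g,-g\}$. There our proofs give only $\frac19\log K\le D_K\le2A\lambda\sqrt K$.

Taking $\cD$ and $\cG$ to be singletons, we obtain the following for the symmetric channel.

\begin{corollary}\label{cor:sym}
Let all cross gains of $H$ equal $1$ and all direct gains equal a fixed $d\ne0$. Then $DoF(H)$ equals $K/2$ if $d$ is irrational, and is $(2+o(1))K\log q/\log K$ if $d$ has denominator $q\ge2$. It lies between $\Omega(\log K)$ and $O(\log^2K)$ if $d$ is a negative integer. If $d$ is a positive integer, it is at most $d^2$ for every $K$.
\end{corollary}

Thus, in a large network with a fixed set of rational gains, the loss found in~\cite{EO} is all but a vanishing fraction of $K/2$. Moreover, rationality is only the first of three arithmetic conditions that affect the order of growth. Integrality and sign affect it as well. In case (e), the conjecture of~\cite{HN} is correct up to a constant factor.

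The effect of integrality is also present at finite power.

\begin{theorem}\label{thm:fixed}
Fix $P>0$. In cases (a) and (b) of Theorem~\ref{thm:dof}, $C_K(P)=\Theta(K)$. In case (c),
\[
(1/2-o(1))\sqrt K\le C_K(P)\le O(\lambda\sqrt K\log K).
\]
In cases (d) and (e), $\frac12\log K-O(1)\le C_K(P)\le O(\lambda^2\log K)$.
\end{theorem}

The new upper bounds in both theorems come from the next result, which is non-asymptotic and applies to individual matrices.

\begin{theorem}\label{thm:conv}
Let $H$ be fully connected, let $P>0$, and put $\Lambda=\frac12\log(1+KP\max_{i,j}h_{ij}^2)$. In each statement below, suppose that the numbers $a_{ij}$, $i\ne j$, are integers of absolute value at most a positive integer $a$. Let $\Gamma=a^2$ if they are all positive, and $\Gamma=a^2(1+\lceil\log K\rceil)^2$ otherwise.
\begin{enumerate}
\item[(i)] If $h_{jj}/h_{ij}=a_{ij}$ and all cross gains are equal, then $C(H,P)\le\Gamma\Lambda$.
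\item[(ii)] If $h_{jj}/h_{ij}=a_{ij}$, then $C(H,P)\le2\sqrt{K\Gamma}\,\Lambda$.
\item[(iii)] Let $q\ge2$ be an integer. If $h_{ii}/h_{ij}=a_{ij}/b_{ij}$ with $b_{ij}\in\{1,\ldots,q\}$, then
\[
C(H,P)\le K\Lambda\left(\frac1s+\frac4M\right)
\]
for all positive integers $s$ and $M$ satisfying $4\Gamma M^2q^{2s}\le K$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:ach} proves the lower bounds, including a decode-and-cancel scheme that produces the square root law. Section~\ref{sec:conv} proves Theorem~\ref{thm:conv} and deduces the upper bounds. Section~\ref{sec:ex} works out an example, and Section~\ref{sec:concl} discusses vector channels and open questions.

\section{Notation and definitions}\label{sec:not}

We write $[K]=\{1,\ldots,K\}$. A \emph{signal} is a random vector in $\R^n$ taking finitely many values. Its \emph{variance} is $E\|U-EU\|^2/n$. The sum of $m$ independent copies of $U$ is denoted by $U[m]$, and should be distinguished from the multiple $mU$. With $Z$ a standard Gaussian vector in $\R^n$, define
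\[
f(U)=\frac1nI(U;U+Z),\qquad
\Delta(U\mid V)=\frac1nI(U;U+V+Z)=f(U+V)-f(V).
\]
Thus $\Delta(U\mid V)$ is the information that can be obtained about $U$ in the presence of interference $V$. \emph{All summands appearing inside $f$ or $\Delta$ are taken to be independent}, with fresh copies understood when a symbol is repeated. These quantities therefore depend only on the laws of the summands. A signal of variance at most $S$ satisfies $f(U)\le\frac12\log(1+S)$.

For independent input signals $X_1,\ldots,X_K$, put
\[
N_j=\sum_{i\ne j}h_{ij}X_i,\qquad r_j=\Delta(h_{jj}X_j\mid N_j).
\]
By Fano's inequality, $C(H,P)$ is at most the supremum of $\sum_jr_j$ over all $n$ and all inputs of variance at most $P$. Conversely, if $\|X_i\|^2\le nP$ always holds, then random coding with interference treated as noise gives $C(H,P)\ge\sum_jr_j$. Adding users cannot decrease $C(H,P)$, since they may stay silent.

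\section{Achievable growth rates}\label{sec:ach}

This section proves the lower bounds of Theorems~\ref{thm:dof} and~\ref{thm:fixed}. For a ratio that is not an integer, a receiver can separate its signal from the interference by taking residues, as in~\cite{CJS,EO,JV,OE}. For integer ratios this is impossible, because a residue map that removes an interferer also removes the desired signal. With two cross gain magnitudes, however, residues can still separate \emph{interferers from one another}. In our scheme each receiver uses this to decode about $\sqrt K$ unwanted messages, and then cancels them to uncover its own. For a negative ratio we use sparse nonnegative inputs, so that a negative output can only be caused by the desired user.

We need the following consequence of \cite[Proposition~1]{SB}, obtained by taking the contraction parameter there to be $2^{-B}$.

\begin{lemma}[Stotz and B\"olcskei]\label{lem:sb}
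Let $W_1,\ldots,W_K$ be independent, finitely valued real random variables, and let $\bar Y_j=\sum_ih_{ij}W_i$. If $B>0$ and every $\bar Y_j$ has entropy at most $B$, then
\[
DoF(H)\ge\frac1B\sum_jI(W_j;\bar Y_j).
\]
\end{lemma}

If all gains are integer multiples of one number, the lemma also holds for $W_i$ with values in $\Z^N$. To see this, apply an injective additive map $\Z^N\to\R$, which preserves all the entropies involved.

\subsection{Ratios that are not integers}

Use one direct gain $d$ and one cross gain $g$ throughout the matrix.

If $d/g$ is irrational, let $W_i$ be uniform on $\{1,\ldots,m\}$. Then $\bar Y_j$ determines $W_j$ and takes at most $Km^2$ values. Lemma~\ref{lem:sb} with $m\to\infty$ gives $D_K\ge K/2$.

If $d/g=p/q$ in lowest terms, let $W_i$ be uniform on $\{0,\ldots,q-1\}$. The integer $(q/g)\bar Y_j=pW_j+q\sum_{i\ne j}W_i$ determines $W_j$ through its residue modulo $q$. An integer random variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+1/12))$~\cite{CT}. Applying this to $\sum_{i\ne j}W_i$, we may take $B=\frac12\log K+2\log q+1$. Hence
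\[
D_K\ge\frac{2K\log q}{\log K+4\log q+2}.
\]

For Theorem~\ref{thm:fixed}, take any $d/g\notin\Z$ and let $X_i$ be uniform on $\{0,\sqrt P\}$. Reducing $Y_j$ modulo $|g|\sqrt P$ removes all interference. The two conditional laws of the reduced output are different, since their first Fourier coefficients are nonzero and have ratio $\exp(2\pi\sqrt{-1}\,d/|g|)\ne1$. Each user therefore achieves a positive rate that does not depend on $K$.

\subsection{Integer ratios and two cross gain magnitudes}\label{sec:grid}

Choose $g,g'\in\cG$ with $|g|<|g'|$, and any $d\in\cD$. Since $d/g$ and $d/g'$ are integers, there is a real $\gamma$ such that
\[
g=\gamma v,\qquad g'=\gamma u,\qquad d=\gamma e,
\]
where $u,v,e$ are nonzero integers, $\gcd(u,v)=1$, and $|u|\ge2$.

Arrange $m_1m_2\le K$ users in a grid with $m_1$ rows and $m_2$ columns. All direct gains are $d$. The cross gain is $g$ between users in the same row, and $g'$ otherwise.

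User $(s,t)$ holds $\ell$ uniform bits $x_{s,t,1},\ldots,x_{s,t,\ell}$, which represent an integer $w_{s,t}\in\{0,\ldots,2^\ell-1\}$. Inputs are integer vectors with $\ell$ coordinates for each column and one coordinate for each row. User $(s,t)$ places its bits in the coordinates of column $t$, places $w_{s,t}$ in the coordinate of row $s$, and is zero elsewhere.

Consider the noiseless output of receiver $(s,t)$, divided by $\gamma$. For $t'\ne t$, the $k$-th coordinate of column $t'$ is
\[
v\,x_{s,t',k}+u\sum_{s'\ne s}x_{s',t',k}.
\]
Its residue modulo $u$ determines $x_{s,t',k}$. The receiver thus learns $w_{s,t'}$ for all $t'\ne t$. The coordinate of row $s$ is
\[
e\,w_{s,t}+v\sum_{t'\ne t}w_{s,t'},
\]
so the receiver then learns $w_{s,t}$.

At any receiver, each column coordinate takes at most $2m_1$ values, and each row coordinate takes at most $m_22^{2\ell}$ values. With $\ell=\lceil\log K\rceil$, the output entropy is at most $\ell(m_2\log(2m_1)+3m_1)$. Choose $m_1=\lfloor\sqrt{K\log K}\rfloor$ and $m_2=\lfloor\sqrt{K/\log K}\rfloor$. Lemma~\ref{lem:sb} gives
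\[
D_K\ge\frac{m_1m_2}{m_2\log(2m_1)+3m_1}\ge\frac{K/4}{5\sqrt{K\log K}}=\frac1{20}\sqrt{\frac K{\log K}}.
\]

For Theorem~\ref{thm:fixed}, take instead $\ell=1$ and $m_1=m_2=m=\lfloor\sqrt K\rfloor$. Send the $2m$ coordinates in $2m$ channel uses, multiplied by $\sqrt{mP}$. Each user occupies only two coordinates, so the power constraint holds. The receiver rounds each sample to a multiple of $\gamma\sqrt{mP}$. It recovers the entire noiseless output except with probability at most $4m\exp(-\gamma^2mP/8)=o(1)$. Hence $\sum_jr_j\ge(1-o(1))m^2/(2m)=(1/2-o(1))\sqrt K$.

\subsection{Integer ratios and one cross gain}

Suppose that $d/g$ is negative, and use these two gains throughout the matrix. Let $W_i$ equal $1$ with probability $1/K$, and $0$ otherwise. This choice resembles the simplex construction of sets with many more differences than sums~\cite{HRY}.

The event $\bar Y_j/g<0$ has probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(3K)$. On this event $W_j=1$, so the posterior law of $W_j$ has relative entropy $\log K$ with respect to its prior. Therefore $I(W_j;\bar Y_j)\ge(\log K)/(3K)$. A nonnegative integer random variable of mean at most one has entropy at most two bits, so $\bar Y_j$ has entropy at most three bits. Lemma~\ref{lem:sb} gives $D_K\ge\frac19\log K$.

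Finally, for any signs, time division achieves the sum rate $\frac12\log(1+Kd^2P)$. This proves the remaining lower bounds.

\section{Upper bounds for rational ratios}\label{sec:conv}

We first outline the argument. For independent signals $U_i$, the quantities $\Delta(U_i\mid\sum_{l\ne i}U_l)$ add up to at most $f(\sum_lU_l)$. A typical signal is thus well hidden by the others. The main lemma shows that this remains true when the signal is multiplied by a bounded integer, at the cost of a constant factor for positive multipliers and a factor $O(\log^2K)$ in general. Part (i) of Theorem~\ref{thm:conv} follows immediately.

For the other two parts, we read the lemma as saying that fresh integer multiples of typical interferers can be added at a receiver with little effect. In part (ii) we add a sum that is the same at all receivers, up to scale. In part (iii) no suitable common sum need exist. We build one in stages, each stage shared by a smaller set of receivers, and show that every stage must increase $f$.

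\subsection{Supporting information theoretic results}

The first lemma collects standard facts. Parts (a)--(c) are forms of the Kaimanovich--Vershik inequality~\cite{KV,Mad}.

\begin{lemma}\label{lem:basic}
For signals $U,V,W$:
\begin{enumerate}
\item[(a)] $0\le\Delta(U\mid V+W)\le\Delta(U\mid V)$;
\item[(b)] $\Delta(U+W\mid V)\le\Delta(U\mid V)+\Delta(W\mid V)$;
\item[(c)] $\Delta(U\mid V)\le\Delta(U\mid W)+\Delta(W\mid V)$;
\item[(d)] if $|c|\ge1$, then $\Delta(cU\mid cV)\ge\Delta(U\mid V)$ and $f(cU)\ge f(U)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is data processing. Parts (b) and (c) follow by applying (a) in
\[
\Delta(U\mid V)\le\Delta(U+W\mid V)=\Delta(U\mid V+W)+\Delta(W\mid V).
\]
For (d), divide the observation by $c$, which reduces the noise variance.
\end{proof}

\begin{lemma}[Random subsets]\label{lem:sample}
Let $U_1,\ldots,U_K$ be independent signals of variance at most $S$, and write $U_T=\sum_{i\in T}U_i$. Let $T$ contain each index independently with probability $p>0$. For $\sigma>0$,
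\[
\sum_{i=1}^KE_T\,\frac1nI(U_i;U_i+U_{T\setminus\{i\}}+\sigma Z)\le\frac1{2p}\log\left(1+\frac{pKS}{\sigma^2}\right).
\]
\end{lemma}
\begin{proof}
The set $T\setminus\{i\}$ is independent of the event $i\in T$. The left side therefore equals
\[
\frac1pE_T\sum_{i\in T}\frac1nI(U_i;U_T+\sigma Z).
\]
By independence of the $U_i$, the inner sum is at most $\frac1nI(U_T;U_T+\sigma Z)\le\frac12\log(1+|T|S/\sigma^2)$. Jensen's inequality completes the proof.
\end{proof}

The next lemma changes the coefficient of a signal by using up independent pieces of noise. The single step in part (b) combines the idea behind the entropic Ruzsa triangle inequality~\cite{Ruz} with the pairing of identical copies familiar from polarization~\cite{Ari}.

\begin{lemma}[Multiples and change of sign]\label{lem:sign}
Let $X$ be a signal, and let $F_0,F_1,\ldots$ be random vectors independent of one another and of $X$. For positive integers $k$ and $L$:
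\begin{enumerate}
\item[(a)] $\displaystyle I\Big(X;kX+\sum_{l=1}^kF_l\Big)\le\sum_{l=1}^kI(X;X+F_l)$;
\item[(b)] $\displaystyle I\Big(X;-X+\sum_{l=0}^LF_l\Big)\le\sum_{l=0}^{L-1}I(X;X+F_l)+2^{-L}I\big(X[2^L];-X[2^L]+F_L\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the observation is the sum of the vectors $X+F_l$, and these are conditionally independent given $X$.

For (b), put $\theta_l=I(X[2^l];-X[2^l]+F_l+\cdots+F_L)$. Fix $l<L$. Let $U$ and $U'$ be independent copies of $X[2^l]$, and set
\[
V=-U-U'+F_{l+1}+\cdots+F_L,\qquad V'=U'+F_l.
\]
Since $V+V'=-U+F_l+\cdots+F_L$,
\[
\theta_l\le I(U;V)+I(U;V'\mid V).
\]
By symmetry and independence,
\[
2I(U;V)=I(U;V)+I(U';V)\le I(U,U';V)=\theta_{l+1}.
\]
Since $F_l$ is independent of $(U,U',V)$,
\[
I(U;V'\mid V)\le I(U,U',V;V')=I(U';U'+F_l)\le2^lI(X;X+F_l).
\]
The last step is the chain rule over the $2^l$ summands of $U'$, followed by data processing. We conclude that
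\[
2^{-l}\theta_l\le2^{-(l+1)}\theta_{l+1}+I(X;X+F_l).
\]
Summing over $l$ proves (b).
\end{proof}

\subsection{Main lemma}

\begin{lemma}\label{lem:main}
Let $U_1,\ldots,U_K$ be independent signals of variance at most $S$. Let $a_1,\ldots,a_K$ be nonzero integers of absolute value at most a positive integer $a$. Then
\[
\sum_{i=1}^K\Delta\Big(a_iU_i\ \Big|\ \sum_{l\ne i}U_l\Big)\le\frac\Gamma2\log(1+KS)
\]
with $\Gamma=a^2(1+\lceil\log K\rceil)^2$. If all $a_i$ are positive, this holds with $\Gamma=a^2$.
\end{lemma}
\begin{proof}
Write $\Lambda=\frac12\log(1+KS)$ and $L=\lceil\log K\rceil$, and let $\delta_i$ be the $i$-th term on the left. Put $m=a$ in the positive case and $m=a(L+1)$ in the general case.

Assign each index independently and uniformly to one of $m$ groups $T_1,\ldots,T_m$. Split the noise as $Z=Z_1+\cdots+Z_m$, with independent Gaussian terms of variance $1/m$. For each $i$ and each fixed assignment, the interference plus noise faced by $U_i$ is the sum of the $m$ independent pieces
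\[
F_{i,k}=U_{T_k\setminus\{i\}}+Z_k,\qquad k=1,\ldots,m.
\]
Let $t_i$ be the average over assignments of $\frac1nI(U_i;U_i+F_{i,k})$, which does not depend on $k$. Lemma~\ref{lem:sample} with $p=\sigma^2=1/m$ gives
\begin{equation}\label{eq:t}
\sum_it_i\le m\Lambda.
\end{equation}

If $a_i>0$, discard all but $a_i$ of the pieces, which can only increase the mutual information. Applying Lemma~\ref{lem:sign}(a) and averaging gives $\delta_i\le at_i$. With (\ref{eq:t}), this proves the positive case.

If $a_i<0$, form $|a_i|$ disjoint bundles of $L+1$ pieces and discard the rest. Apply Lemma~\ref{lem:sign}(a) to $-U_i$, with the sums of the bundles as noises. Then apply Lemma~\ref{lem:sign}(b) within each bundle. Bounding its last term by retaining only the Gaussian noise, and averaging, we obtain
\[
\delta_i\le a\Big(Lt_i+2^{-L}\cdot\frac12\log(1+m2^LS)\Big)\le a\Big(Lt_i+\frac{m\Lambda}K\Big).
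\]
The second step uses $\log(1+cx)\le c\log(1+x)$ with $c=m2^L/K\ge1$. Since $L\ge1$, the final bound also holds when $a_i>0$. Summing and using (\ref{eq:t}) gives $\sum_i\delta_i\le a(L+1)m\Lambda=a^2(L+1)^2\Lambda$.
\end{proof}

In the rest of this section $S=P\max h_{ij}^2$ and $\Lambda=\frac12\log(1+KS)$, as in Theorem~\ref{thm:conv}. The inputs $X_i$ are arbitrary independent signals of variance at most $P$.

We record two consequences of the main lemma. First, fix a receiver $j$, and apply the lemma with $U_i=h_{ij}X_i$ for $i\ne j$ and $U_j=0$. By Lemma~\ref{lem:basic}(a), restoring the $i$-th summand to the interference can only decrease the $i$-th term. Thus, for $a_{ij}$ and $\Gamma$ as in Theorem~\ref{thm:conv},
\begin{equation}\label{eq:absorb}
\sum_{i\ne j}\Delta(a_{ij}h_{ij}X_i\mid N_j)\le\Gamma\Lambda.
\end{equation}
Second, apply the positive case to $m+1$ copies of one signal $U$ of variance at most $S'$. For positive integers $k$ and $m$, this gives
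\begin{equation}\label{eq:iid}
\Delta(kU\mid U[m])\le\frac{k^2}m\Lambda\qquad\text{whenever }(m+1)S'\le KS.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:conv}, parts (i) and (ii)}

For (i), let $g$ be the common cross gain. Lemma~\ref{lem:main} with $U_i=gX_i$ and $a_i=h_{ii}/g$ states that $\sum_jr_j\le\Gamma\Lambda$.

For (ii), let $T$ contain each index independently with probability $p$, and let $h=\max_j|h_{jj}|$. By parts (c), (b) and (d) of Lemma~\ref{lem:basic},
\begin{align*}
r_j&\le\Delta(h_{jj}X_j\mid h_{jj}X_{T\setminus\{j\}})+\Delta(h_{jj}X_{T\setminus\{j\}}\mid N_j)\\
&\le\Delta(hX_j\mid hX_{T\setminus\{j\}})+\sum_{i\in T\setminus\{j\}}\Delta(a_{ij}h_{ij}X_i\mid N_j).
\end{align*}
Take expectations and sum over $j$. Lemma~\ref{lem:sample} bounds the first terms and (\ref{eq:absorb}) bounds the second, so
\[
\sum_jr_j\le\frac\Lambda p+pK\Gamma\Lambda.
\]
The choice $p=(K\Gamma)^{-1/2}$ proves (ii).\qed

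\subsection{Proof of Theorem~\ref{thm:conv}, part (iii)}

Put $\mu_l=Mq^{2l}$ for $0\le l\le s$. The hypothesis implies $2\mu_s\le K$. For a signal $U$, define
\[
\kappa(U,m)=\max_{b\in\{1,\ldots,q\}}\Delta(U\mid bU[m]).
\]
The next lemma shows that if $U$ remains visible against multiples of its own sums, then those sums must keep growing in entropy. Its use of digit expansions follows an idea of Bukh~\cite{Buk}.

\begin{lemma}\label{lem:growth}
If $U$ has variance at most $S$, then
\[
\sum_{l=0}^{s-1}\kappa(U,\mu_l)\le f(U[\mu_s])+(s+1)\frac\Lambda M.
\]
\end{lemma}
\begin{proof}
Let $\beta_l$ attain the maximum in $\kappa(U,\mu_l)$. Define $V_0=0$ and $V_{l+1}=U+\beta_lV_l$, using a fresh copy of $U$ at each step. Then $V_l$ is a combination of $l$ independent copies of $U$ with positive integer coefficients. The squares of these coefficients sum to at most $\sum_{k<l}q^{2k}\le q^{2l}$.

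For $l<s$ we have $(\mu_l+1)q^2\le2\mu_s\le K$, and also $\mu_s+1\le K$. Lemma~\ref{lem:basic}(b) and (\ref{eq:iid}), applied to $\beta_lU$ and to $U$ respectively, therefore give
\[
\Delta(\beta_lV_l\mid\beta_lU[\mu_l])\le\frac\Lambda M\quad(l<s),\qquad
\Delta(V_s\mid U[\mu_s])\le\frac\Lambda M.
\]
By the first inequality and parts (c) and (d) of Lemma~\ref{lem:basic},
\[
\kappa(U,\mu_l)\le\Delta(U\mid\beta_lV_l)+\frac\Lambda M\le f(V_{l+1})-f(V_l)+\frac\Lambda M.
\]
By the second, $f(V_s)\le f(V_s+U[\mu_s])\le f(U[\mu_s])+\Lambda/M$. Summing over $l$ finishes the proof.
\end{proof}

Now let $U_i=h_{ii}X_i$, set $b_{jj}=1$, and define $\eta_{ij}=\Delta(b_{ij}U_i\mid N_j)$. For $i\ne j$ we have $b_{ij}U_i=a_{ij}h_{ij}X_i$, while $\eta_{jj}=r_j\le\Lambda$. Hence (\ref{eq:absorb}) gives
\begin{equation}\label{eq:eta}
\sum_{i=1}^K\eta_{ij}\le2\Gamma\Lambda\qquad\text{for every }j.
\end{equation}

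We select users by a randomized form of the Erd\H os--Szekeres proof of Ramsey's theorem~\cite{ES}. Let $J$ be uniform on $[K]$, and let $T_0=[K]$. For $t=0,\ldots,s$, draw $I_t$ uniformly from $T_t$ using fresh randomness, and put
\[
c_t=b_{I_tJ},\qquad T_{t+1}=\{j\in T_t:\ b_{I_tj}=c_t\}.
\]
Each $T_t$ contains $J$. Let $\mathcal F_t$ denote the history $(I_u,c_u)_{u<t}$, which determines $T_t$. All expectations below are over these choices of indices; $f$ and $\Delta$ are evaluated with the indices fixed.

By induction on $t$, given $\mathcal F_t$, the indices $J$ and $I_t$ are independent and uniform on $T_t$. Consequently,
\begin{equation}\label{eq:exch}
(\mathcal F_t,J)\text{ and }(\mathcal F_t,I_t)\text{ have the same law.}
\end{equation}
In particular, each $I_t$ is uniform on $[K]$. Given $\mathcal F_t$ and $I_t$, the set $T_t$ is split into at most $q$ parts, and each part is selected as $T_{t+1}$ with probability proportional to its size. The conditional mean of $1/|T_{t+1}|$ is thus at most $q/|T_t|$. It follows that $E[1/|T_t|]\le q^t/K$, and (\ref{eq:eta}) yields
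\[
E\,\eta_{I_tJ}=E\Big[\frac1{|T_t|}\sum_{i\in T_t}\eta_{iJ}\Big]\le\frac{2\Gamma\Lambda q^t}K.
\]

Define the auxiliary interference
\[
W_t=\sum_{u=0}^tc_u\,U_{I_u}[\mu_{s-u}],\qquad0\le t\le s.
\]
By Lemma~\ref{lem:basic}(b) and the hypothesis on $s$ and $M$,
\begin{equation}\label{eq:W}
E\,\Delta(W_t\mid N_J)\le\sum_{u=0}^t\mu_{s-u}\frac{2\Gamma\Lambda q^u}K\le\frac{4\Gamma\Lambda\mu_s}K\le\frac\Lambda M.
\end{equation}

Let $\bar r=E\,r_J=\frac1K\sum_jr_j$, and fix $1\le t\le s$. The law of $W_{t-1}$ is determined by $\mathcal F_t$. Therefore
\begin{align*}
\bar r-\frac\Lambda M
&\le E\,\Delta(U_J\mid W_{t-1})\\
&=E\,\Delta(U_{I_t}\mid W_{t-1})\\
&\le E\,\Delta\big(U_{I_t}\mid c_tU_{I_t}[\mu_{s-t}]\big)+E\,\Delta\big(c_tU_{I_t}[\mu_{s-t}]\mid W_{t-1}\big)\\
&\le\frac1K\sum_i\kappa(U_i,\mu_{s-t})+Ef(W_t)-Ef(W_{t-1}).
\end{align*}
The first line uses Lemma~\ref{lem:basic}(c) and (\ref{eq:W}), the second uses (\ref{eq:exch}), and the third uses Lemma~\ref{lem:basic}(c) again.

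Put $\Phi=\frac1K\sum_if(U_i[\mu_s])$, and sum over $t$. By Lemma~\ref{lem:growth}, the terms involving $\kappa$ contribute at most $\Phi+(s+1)\Lambda/M$. The other terms telescope. At one end, Lemma~\ref{lem:basic}(d) gives $Ef(W_0)\ge\Phi$. At the other, (\ref{eq:W}) gives
\[
Ef(W_s)\le Ef(N_J)+\frac\Lambda M\le\Lambda+\frac\Lambda M.
\]
The quantity $\Phi$ cancels, leaving
\[
s\bar r\le\Lambda+(2s+2)\frac\Lambda M.
\]
Since $2s+2\le4s$, this proves (iii).\qed

\subsection{Proof of Theorems~\ref{thm:dof} and~\ref{thm:fixed}}

The lower bounds were proved in Section~\ref{sec:ach}. The upper bound in Theorem~\ref{thm:dof}(a) is that of~\cite{HN}. For fixed $H$, the ratio of $\Lambda$ to $\frac12\log P$ tends to one as $P\to\infty$. Thus Theorem~\ref{thm:conv}(i), with $a=A$, gives parts (d) and (e). Theorem~\ref{thm:conv}(ii) gives part (c), as well as the bound stated for $\cG=\{g,-g\}$.

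In case (b), the numerators of the ratios are bounded independently of $K$, so $\Gamma=O(\log^2K)$ uniformly over the admissible matrices. For large $K$, apply Theorem~\ref{thm:conv}(iii) with
\[
M=\lceil\log K\rceil^2,\qquad
s=\left\lfloor\frac{\log(K/(4\Gamma M^2))}{2\log q}\right\rfloor=\frac{\log K-O(\log\log K)}{2\log q}.
\]
This gives $D_K\le(2+o(1))K\log q/\log K$.

For fixed $P$ we have $\Lambda=O(\log K)$. Parts (i) and (ii) of Theorem~\ref{thm:conv} then give the upper bounds of Theorem~\ref{thm:fixed} in cases (c)--(e). In cases (a) and (b), the single-user capacities give $C_K(P)=O(K)$.\qed

\section{An example with gains $1$ and $2$}\label{sec:ex}

Three of the laws can be seen with only two gain values.

\begin{center}
\begin{tabular}{c|c|c}
direct gain & cross gains & degrees-of-freedom\\ \hline
$2$ & all $2$ & $1$\\
$2$ & all $1$ & between $1$ and $4$\\
$2$ & $1$ and $2$, best pattern & between $\frac1{20}\sqrt{K/\log K}$ and $4\sqrt K$\\
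$1$ & all $2$ & $(2+o(1))K/\log K$
\end{tabular}
\end{center}

With direct gain $2$, either cross gain alone gives a bounded value. The grid of Section~\ref{sec:grid} starts from the matrix whose entries all equal $2$ and halves fewer than $K^{3/2}$ of them. This vanishing fraction of the links raises the degrees-of-freedom from $1$ to $K^{1/2-o(1)}$, and no other choice of cross links gives a larger exponent.

\begin{remark}
The bound $d^2$ in Corollary~\ref{cor:sym} is sharp up to a factor $O(\log d)$ for $d\ge2$ and $K\ge d^2$. Activate $k=\lceil d^2/4\rceil$ users, with inputs uniform on $\{0,1\}$. By Hoeffding's inequality, a threshold test recovers $W_j$ from $dW_j+\sum_{i\ne j}W_i$ with error probability at most $\exp(-2)$. Fano's inequality gives $I(W_j;\bar Y_j)\ge0.4$. The output takes at most $d+k\le(1+d/2)^2$ values. Lemma~\ref{lem:sb} then yields $DoF(H)\ge d^2/(20\log(1+d/2))$.
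\end{remark}

\section{Conclusion}\label{sec:concl}

For fixed finite sets of positive gains, the largest degrees-of-freedom of a fully connected GIFC is of order $K$, $K/\log K$, $K^{1/2+o(1)}$, or $1$. The law is determined by whether the ratios of direct to cross gains are rational, whether they are integers, and whether there is more than one cross gain value.

The same analysis bears on the complex and vector channels raised at the end of~\cite{EO}. Let $\cD$ and $\cG$ be finite sets of invertible real matrices of a fixed size; nonzero complex gains are a special case. Suppose first that $G^{-1}D$ is not a rational multiple of the identity for some $G\in\cG$ and $D\in\cD$. Then there is a vector $v$ with $Dv\notin\Q\,Gv$, and hence a vector $w$ with $w^tGv=1$ and $w^tDv$ irrational. Transmitting along $v$ and projecting onto $w$ gives a scalar channel of type (a), so the maximum degrees-of-freedom is $\Theta(K)$. Otherwise, all the matrices are rational multiples of one matrix. Precoding by its inverse changes the power by a bounded factor and leaves parallel uses of one scalar channel, to which the bounds for rational ratios apply.

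Three questions remain. We have not found the exact power of $\log K$ in case (c). In case (d) there is a gap between $\log K$ and $\log^2K$. Finally, for integer ratios with cross gains $\{g,-g\}$, we do not know whether the growth is polylogarithmic or polynomial.

\end{document}
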